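# Newton Directions in the SDP and the Monotone SDLCP: Least Tolerance and Scale Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Shida and Shindoh call a search direction admissible if it satisfies a centrality inequality with tolerance $\kappa$ in the Frobenius norm neighborhood of radius $\gamma$. We ask how small $\kappa$ can be for a genuine Newton direction. By this we mean one obtained by linearizing $n(n+1)/2$ smooth equations in the symmetric pair $(X,Y)$ that depend neither on the problem data nor on the iterate. Let $n\ge2$. Every such direction defined throughout the neighborhood needs $\kappa\ge\gamma/200$, whereas the KSH and the Tseng families need only $O(\gamma^2)$. Hence no selection from these families, including the HRVW/KSH/M and the NT directions, is a Newton direction in this sense.

For equations that define the set $XY=\mu I$ we prove more. If the direction is orthogonally invariant, or reduces to the LP direction on commuting matrices, then $\kappa\ge(1/(2\sqrt2)-o(1))\gamma$ as $\gamma\to0$, and the AHO direction attains this bound. For $n=2$ the bound can fail when both hypotheses are dropped. We also determine, near $XY=\mu I$, all such equations whose direction is scale invariant. None of these directions is primal-dual symmetric, and none extends the LP direction.

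**Key words** Interior-Point Methods, Semidefinite Programming, Semidefinite Linear Complementarity Problem, Admissible Direction, Newton Direction, Scale Invariance

## 1. Introduction.

For symmetric $n\times n$ matrices $X$ and $Y$, the condition $XY=\mu I$ consists of $n^2$ equations, while a Newton step has room for only $n(n+1)/2$. The ways around this difficulty in the SDP (semidefinite programming) and the monotone SDLCP (semidefinite linear complementarity problem) include

- the AHO direction [1],
- the HRVW/KSH/M direction [5, 7, 10] and the NT direction [16],
- the KSH family [7] and the Tseng family [20],
- the MZ family [14] and the MT family [11].

Kojima, Shida and Shindoh [6] showed that, in a neighborhood of the central trajectory of small radius $\gamma$, all of them satisfy one *centrality inequality*. It bounds the residual of the HRVW/KSH/M equation in terms of a tolerance $\kappa$. They obtained $\kappa=O(\gamma)$ for each of the four families, and they asked why there are so many directions.

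The directions above differ in how they use Newton's method. The AHO direction linearizes the fixed equation $XY+YX=2\mu I$. The NT direction linearizes an equation whose scaling matrix is frozen at the current iterate [19]. The HRVW/KSH/M direction arises in the same way, or by taking a nonsymmetric Newton step and discarding its skew part. A fixed equation is useful because it supplies weighted paths [2, 13] and higher-order methods built on them [9].

One may therefore hope for a fixed equation whose Newton direction is the HRVW/KSH/M or the NT direction, or is at least much closer to them than the AHO direction is. The centrality inequality makes this a quantitative question: *what is the least tolerance with which the Newton direction of a fixed equation is admissible?*

We consider $n\ge2$ and $n(n+1)/2$ smooth equations in $(X,Y)$ that are independent of the problem data. Our results are the following.

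(i) The least tolerances of the KSH, the Tseng, the MZ and the MT families are asymptotic to $\gamma^2/4$, $\gamma^2/8$, $\gamma/(2\sqrt2)$ and $\gamma/\sqrt2$ as $\gamma\to0$ (Theorem 3.1).

(ii) Every Newton direction defined throughout the neighborhood needs $\kappa\ge\gamma/200$ (Theorem 4.1). Thus no selection from the first two families is a Newton direction.

(iii) Among equations defining $XY=\mu I$ whose direction is orthogonally invariant or extends the LP direction, the AHO equation has the smallest tolerance to leading order. Without these two hypotheses the leading coefficient can drop by a factor of at most $\sqrt5$, and for $n=2$ it does drop (Theorem 5.1).

(iv) The equations defining $XY=\mu I$ whose direction is scale invariant can be listed explicitly near that set. None of their directions is primal-dual symmetric or extends the LP direction (Theorem 7.1).

Result (iv) gives one answer to the question in [6]. The AHO direction is Newton and symmetric, the NT direction is symmetric and scale invariant, and the direction of $Y=\mu X^{-1}$ is scale invariant and Newton. No direction has all three properties.

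The closest earlier work, besides [6], is Todd's comparison of twenty directions with respect to such properties [18]; see also [19, 21]. We know of no earlier bound or impossibility theorem that covers all choices of the equation. Our main tool is classical: the cone of positive definite matrices contains hyperbolic planes, in which parallel transport around a loop rotates vectors by the enclosed area [4]. This Riemannian structure was studied for interior-point methods in [17]. We use it only through explicit matrix identities.

Section 2 fixes the setting, and Section 3 defines the least tolerance and evaluates it for the four families. Section 4 proves (ii). Section 5 proves (iii) from a key lemma, which is established in Section 6. Section 7 treats scale invariance. The estimates for the four families are collected in the Appendix.

## 2. Preliminaries.

### 2.1 Symbols and Notation.

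Throughout, $n\ge2$, $N=n(n+1)/2$ and $0<\gamma<1$. We write $\mathcal S$ for the space of $n\times n$ real symmetric matrices and $\mathcal S_{++}$ for the positive definite ones. We put
$$A\bullet B=\operatorname{tr}A^TB,\qquad A\circ B=(AB+BA)/2,\qquad [A,B]=AB-BA.$$
The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix, and the induced norm of a linear map of $\mathcal S$. For orthogonal $U$, let $\mathrm{Ad}(U)R=URU^T$. "Smooth" means $C^\infty$.

### 2.2 The Monotone SDLCP and the Centrality Inequality.

A monotone SDLCP is given by an $N$ dimensional affine subspace $\mathcal F\subset\mathcal S\times\mathcal S$ in which every difference $(dX,dY)$ of two points satisfies $dX\bullet dY\ge0$. One seeks a positive semidefinite pair in $\mathcal F$ with $X\bullet Y=0$. An SDP with $m$ constraints corresponds to
$$\mathcal F=\Big\{(X,Y):X=\sum_{i=1}^m x_iA_i-A_0\text{ for some }x,\ \ A_i\bullet Y=a_i\ (1\le i\le m)\Big\}.$$

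We fix the current value $\mu$ of the trajectory parameter. Dividing $X$ and $Y$ by $\sqrt\mu$, we assume $\mu=1$, and we put $\mathcal C=\{(X,X^{-1}):X\in\mathcal S_{++}\}$.

Let $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$, and choose any factor $G$ with $X=GG^T$. For $(dX,dY)\in\mathcal S\times\mathcal S$ and $\beta\in[0,1]$, define
$$Q=G^TYG,\quad R=Q-I,\quad \delta=\|R\|,\quad D=G^{-1}dX\,G^{-T},\quad Z=G^TdY\,G.$$
The scaled residual of the linearization of $XY=\beta I$ and its symmetric part are
$$\begin{aligned}E&=G^{-1}(XdY+dXY+XY-\beta I)G=Z+DQ+Q-\beta I,\\ \Delta&=(E+E^T)/2=Z+D\circ Q+Q-\beta I.\end{aligned}\tag{1}$$
Another choice of $G$ conjugates all these matrices by one orthogonal matrix. So $\delta$ and $\|\Delta\|$ do not depend on $G$.

Let $(X,Y)\in\mathcal F$ and $\delta\le\gamma$. Following [6, (19)], a direction with $(X+dX,Y+dY)\in\mathcal F$ is *admissible* with tolerance $\kappa<1$ if
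$$\|\Delta\|\le\kappa\gamma+(1-\beta)\chi(n),\tag{2}$$
where $\chi(n)\ge0$ is a further parameter. Feasibility of the direction implies $D\bullet Z\ge0$. The equation $\Delta=O$ defines the HRVW/KSH/M direction, which always exists.

Except in Theorem 3.1(i) and its proof, we take $\beta=1$. This is the corrector step, where $\chi(n)$ drops out of (2).

### 2.3 Test Problems.

Let $(X,Y)$ be the point determined by $(G,R)$, and let $O\ne U\in\mathcal S$. The SDP with $m=1$, $A_1=GUG^T$, $A_0=-X$ and $a_1=A_1\bullet Y$ has $(X,Y)$ as a feasible point. Its feasible directions are described by
$$D=sU\ \text{ for some real }s,\qquad U\bullet Z=0.\tag{3}$$
We call it the *test problem* $(G,R,U)$. All our lower bounds use only test problems, so they hold already for SDPs with one constraint.

### 2.4 Newton Systems.

A *Newton system* is a smooth map $\Phi$ from an open subset of $\mathcal S_{++}\times\mathcal S_{++}$ into an $N$ dimensional vector space such that $\partial\Phi/\partial Y$ is nonsingular. It may depend on $n$ and $\mu$, but not on $\mathcal F$. Its *Newton direction* solves
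$$\Phi(X,Y)+\Phi'(X,Y)(dX,dY)=0\tag{4}$$
together with $(X+dX,Y+dY)\in\mathcal F$. The nonsingularity assumption just says that this direction is well defined when $\mathcal F$ fixes $X$ and leaves $Y$ free.

We call $\Phi$ *regular* if its domain contains $\mathcal C$ and it vanishes on $\mathcal C$. Then $\Phi=0$ is equivalent to $XY=I$ near $\mathcal C$.

The following properties concern the solution sets of (4). They are required whenever the points involved lie in the domain.

- The direction is *invariant under* a nonsingular $P$ if the map $(X,Y)\mapsto(PXP^T,P^{-T}YP^{-1})$, applied to both points and directions, preserves these sets. It is *scale invariant* if this holds for all $P$, and *orthogonally invariant* if it holds for all orthogonal $P$.
- It is *primal-dual symmetric* if the map $(X,Y)\mapsto(Y,X)$ preserves these sets.
- It *extends the LP direction* if (4) holds whenever $X,Y,dX,dY$ commute with each other and $XdY+dXY=I-XY$.

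To write (4) in scaled variables, put
$$\phi(G,R)=\Phi\big(GG^T,\ G^{-T}(I+R)G^{-1}\big).$$
Then
$$\phi(GU,R)=\phi(G,\mathrm{Ad}(U)R)\quad\text{for orthogonal }U.\tag{5}$$
The velocity $G'=GD/2$, $R'=Z+D\circ Q=\Delta-R$ produces the direction $(dX,dY)$. Hence (4) is equivalent to
$$\Delta=\Delta_0+B(D),\tag{6}$$
where
$$\Delta_0=R-(\partial_R\phi)^{-1}\phi,\qquad B(D)=-(\partial_R\phi)^{-1}\partial_G\phi[GD/2].$$
Both $\Delta_0$ and the linear map $B$ depend smoothly on $(G,R)$.

Consider any curve $(G,R)$ with $G^{-1}G'=D/2+A$, where $D$ is symmetric and $A$ is skew. By (5),
$$\phi(G,R)'=\partial_R\phi\,\big[R'+[A,R]-B(D)\big].\tag{7}$$

## 3. Least Tolerance.

### 3.1 Definition.

The *least tolerance* $\kappa(\gamma)$ of a family of directions is the supremum of $\|\Delta\|/\gamma$ over all monotone SDLCPs, all interior points $(X,Y)\in\mathcal F$ with $\delta\le\gamma$, and all directions of the family at $(X,Y)$ with $\beta=1$. We put $\kappa(\gamma)=\infty$ if the family provides no direction in one of these cases.

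For a Newton system we write $\kappa_\Phi(\gamma)$ and consider only points in the domain of $\Phi$.

### 3.2 Special Cases.

The definitions of the four families are recalled in the Appendix. Each family contains the HRVW/KSH/M direction, and the Tseng family also contains the NT direction.

**Table 1:** Tolerances of the four families. The bound on $\gamma$ is the value at which $\kappa$ reaches 1.

| Family | $\kappa$ in [6] | bound on $\gamma$ in [6] | new $\kappa$ | new bound on $\gamma$ | $\kappa(\gamma)$ as $\gamma\to0$ |
|---|---|---|---|---|---|
| KSH | $\frac{(1+2\sqrt2)\gamma}{1-\gamma}$ | $\approx0.207$ | $\frac{\gamma^2}{4(1-\gamma)^2}$ | $2/3$ | $\gamma^2/4$ |
| Tseng | $\frac{2\gamma}{1-\gamma}$ | $1/3$ | $\frac{\gamma^2}{8(1-\gamma)^2}$ | $\frac{2\sqrt2}{1+2\sqrt2}\approx0.739$ | $\gamma^2/8$ |
| MZ | $\frac{2\sqrt2\gamma}{1-\gamma}$ | $\approx0.261$ | $\frac{\gamma}{2\sqrt2-2(1+\sqrt2)\gamma}$ | $6\sqrt2-8\approx0.485$ | $\gamma/(2\sqrt2)$ |
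| MT | $\frac{\sqrt2\gamma}{1-\sqrt2\gamma}$ | $\approx0.354$ | $\frac{\gamma}{\sqrt2-(1+\sqrt2)\gamma}$ | $\sqrt2-1\approx0.414$ | $\gamma/\sqrt2$ |

**Theorem 3.1.** *The following hold for each family in Table 1.*

*(i) Let $\gamma$ be below the new bound, and let $\beta\in[0,1]$. At a feasible point with $\delta\le\gamma$, every direction of the family satisfies (2) with the new $\kappa$ and $\chi(n)=\kappa\sqrt n$.*

*(ii) The ratio of $\kappa(\gamma)$ to the entry in the last column tends to 1 as $\gamma\to0$.*

The proof is in the Appendix. The estimates of [6] pass through $\|E\|$, whose skew part hides the difference in order between the first two families and the last two.

## 4. A Lower Bound for Every Newton System.

### 4.1 A Disc of Scalings.

Let $e_i$ be the $i$th unit vector, and put
$$H=e_1e_1^T-e_2e_2^T,\qquad K=e_1e_2^T+e_2e_1^T,\qquad J=e_2e_1^T-e_1e_2^T.$$
The map $\mathcal JR=[J/2,R]$ is skew-adjoint on $\mathcal S$, and
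$$\mathcal JH=K,\qquad\mathcal JK=-H,\qquad\|H\|=\|K\|=\sqrt2.$$
Thus $e^{t\mathcal J}=\mathrm{Ad}(e^{tJ/2})$ rotates the plane $\Pi=\mathrm{span}\{H,K\}$ by the angle $t$.

Define $G(r,t)=e^{tJ/2}e^{rH/2}$. Direct multiplication gives
$$G^{-1}\partial_rG=H/2,\qquad G^{-1}\partial_tG=(\sinh r)K/2+(\cosh r)J/2.\tag{8}$$
Moreover $G(r,2\pi)=G(r,0)\Gamma$, where $\Gamma=\mathrm{diag}(-1,-1,1,\dots,1)$, and $\mathrm{Ad}(\Gamma)$ fixes $\Pi$ pointwise.

Let $r_0\in(0,1)$ satisfy $\cosh r_0=3/2$, so that $\sinh r_0=\sqrt5/2$. Geometrically, the matrices $GG^T$ with $r\le r_0$ form a hyperbolic disc whose boundary turns $\Pi$ by half a revolution.

### 4.2 The Bound.

**Theorem 4.1.** *If the domain of a Newton system $\Phi$ contains all points with $\gamma/2<\delta<\gamma$, then $\kappa_\Phi(\gamma)\ge\gamma/200$.*

Here $\Phi$ need not be regular, and it may be designed for the given $\gamma$.

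*Proof:* Suppose not, and put $\epsilon=\gamma^2/200$. Fix $(G,R)$ with $\gamma/2<\delta<\gamma$. We first show that
$$\|B\|\le\gamma/12.\tag{9}$$

The solution of (6) with $D=O$ satisfies (3) for any $U\ne O$ orthogonal to its $Z$. Hence $\|\Delta_0\|\le\epsilon$.

Now let $\|U\|=1$ and $U\bullet R=-\delta/\sqrt2$. The test problem $(G,R,U)$ has a Newton direction, and it satisfies $\|\Delta\|\le\epsilon$. By (1) and (3),
$$s\operatorname{tr}(U^2Q)=U\bullet(\Delta-R)\ge\delta/\sqrt2-\epsilon>0.34\gamma.$$
Since $0<\operatorname{tr}(U^2Q)<2$, we have $s>0.17\gamma$. Also $s\|B(U)\|=\|\Delta-\Delta_0\|\le2\epsilon$. Therefore $\|B(U)\|\le\gamma/17$.

Every $D\in\mathcal S$ lies in the span of two orthonormal matrices of this kind, namely $(-R/\delta\pm V)/\sqrt2$ for a suitable unit $V$ orthogonal to $R$. So $\|B\|\le\sqrt2\gamma/17$, which proves (9).

Next we lift the disc to a level set of $\phi$. Let $R_0=(3\gamma/4)H/\sqrt2$. For each $t$, solve
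$$\partial_rR=B(H),\qquad R(0,t)=e^{-t\mathcal J}R_0,$$
where $B$ is evaluated at $(G(r,t),R)$. By (9), $\|\partial_rR\|<\gamma/8$. Hence the solution exists for $0\le r\le r_0$, stays within $\gamma/8$ of its initial value, and is smooth in $(r,t)$.

By (7) and (8), $\phi(G(r,t),R(r,t))$ does not depend on $r$. By (5), it equals $\phi(I,R_0)$ at $r=0$. So it does not depend on $t$ either, and (7) and (8) give
$$\partial_tR+(\cosh r)\mathcal JR=(\sinh r)B(K).\tag{10}$$

Let $p(t)$ be the orthogonal projection of $R(r_0,t)$ onto $\Pi$. Then $\|p(0)\|\ge5\gamma/8$. By (5), the functions $\mathrm{Ad}(\Gamma)R(r,2\pi)$ and $R(r,0)$ of $r$ solve the same initial value problem. Hence $p(2\pi)=p(0)$.

The curve $e^{3t\mathcal J/2}p(t)$, $0\le t\le2\pi$, therefore joins $p(0)$ to $-p(0)$, and its length is at least $5\gamma/4$. On the other hand, $\mathcal J$ commutes with the projection onto $\Pi$. So (9) and (10) bound the length by
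$$2\pi\cdot\frac{\sqrt5}{2}\cdot\frac{\sqrt2\,\gamma}{12}<\gamma.$$
This is a contradiction. ∎

**Corollary 4.2.** *On no neighborhood $\{\delta<\gamma\}$ is there a Newton system whose direction exists and belongs to the KSH or the Tseng family for every SDP and every feasible point of the neighborhood. In particular, neither the HRVW/KSH/M direction nor the NT direction is the direction of a Newton system on such a neighborhood.*

*Proof:* Take $\gamma'<\min\{\gamma,1/60\}$. Theorem 3.1(i) would give $\kappa_\Phi(\gamma')\le\gamma'^2/(4(1-\gamma')^2)<\gamma'/200$, contrary to Theorem 4.1. ∎

## 5. Optimality of the AHO Direction.

For a regular Newton system, put
$$c(\Phi)=\liminf_{\gamma\to0}\kappa_\Phi(\gamma)/\gamma.$$
The AHO system $XY+YX-2I$ is regular. Its direction is orthogonally invariant and extends the LP direction.

**Theorem 5.1.**

*(i) Every regular Newton system satisfies $c(\Phi)\ge1/(2\sqrt{10})$.*

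*(ii) If, in addition, its direction is orthogonally invariant or extends the LP direction, then $c(\Phi)\ge1/(2\sqrt2)$.*

*(iii) For the AHO system, $\kappa_\Phi(\gamma)/\gamma\to1/(2\sqrt2)$ as $\gamma\to0$.*

*(iv) For $n=2$ there is a regular Newton system with $\limsup_{\gamma\to0}\kappa_\Phi(\gamma)/\gamma<1/(2\sqrt2)$.*

A regular system has a Taylor expansion
$$\phi(G,R)=L(G)\big(R+M_G(R)\big)+O(\delta^3),$$
where $L(G)$ is a nonsingular linear map and $M_G$ is homogeneous quadratic. Replacing $\Phi$ by $L(I)^{-1}\Phi$ does not change (4), so we may assume that $L(I)$ is the identity of $\mathcal S$. By (5),
$$L(GU)=L(G)\mathrm{Ad}(U)\quad\text{for orthogonal }U.\tag{11}$$
For $D\in\mathcal S$, define a linear map $T_G(D)$ of $\mathcal S$ and a number $\tau\le\infty$ by
$$T_G(D)=L(G)^{-1}\frac{d}{dt}L(Ge^{tD/2})\Big|_{t=0},\qquad\tau=\sup_G\ \sup_{\|D\|=1}\|T_G(D)\|.$$
Along a curve with $G^{-1}G'=D/2+A$, where $D$ is symmetric and $A$ is skew, (11) gives
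$$L^{-1}L'=T_G(D)+[A,\cdot\,].\tag{12}$$

The next lemma translates the properties of the direction into properties of $L$ and $T$. Its proof is postponed to Section 6.

**Lemma 5.2.** *Let $\Phi$ be a regular Newton system, normalized as above.*

*(i) Locally uniformly in $G$, we have $\Delta_0=M_G(R)+O(\delta^3)$ and $B(D)=-T_G(D)R+O(\delta^2\|D\|)$.*

*(ii) $c(\Phi)\ge\tau/2$.*

*(iii) If the direction is invariant under $P$, then $L(PG)=L(P)L(G)$ for every $G$.*

*(iv) If the direction extends the LP direction, then $T_G(D)R=O$ whenever $D$ and $R$ are diagonal and $G$ is an orthogonal matrix times a positive diagonal matrix.*

*(v) If the direction is primal-dual symmetric, then $T_I=0$.*

*Proof of Theorem 5.1:* In (i) and (ii) we may assume $\tau<\infty$. Write $L(r,t)=L(G(r,t))$ and $T=T_{G(r,t)}$. By (8) and (12),
$$L^{-1}\partial_rL=T(H),\qquad L^{-1}\partial_tL=(\sinh r)T(K)+(\cosh r)\mathcal J.\tag{13}$$
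Both $\|T(H)\|$ and $\|T(K)\|$ are at most $a\equiv\sqrt2\tau$.

(i) Consider the nowhere vanishing curve
$$W(t)=e^{3t\mathcal J/2}L(r_0,t)^{-1}L(r_0,0)H.$$
We have $W(0)=H$, and $W(2\pi)=-H$ by (11). By (13), $\|W'\|\le(\sqrt5/2)a\|W\|$. The curve $W/\|W\|$ joins antipodal points of the unit sphere, so $\pi\le2\pi(\sqrt5/2)a$. Hence $\tau\ge1/\sqrt{10}$, and Lemma 5.2(ii) applies.

(ii) By Lemma 5.2(ii), it suffices to prove $a\ge1$. Suppose that $a<1$, and write $L_r=L(r,0)$. The first identity of (13) gives $\|L_r\|,\|L_r^{-1}\|\le e^{ar}$. Under either hypothesis we will derive
$$\cosh r-a\sinh r\le e^{ar}\quad\text{for all }r\ge0.\tag{14}$$
This is impossible, because the left side is at least $(1-a)e^r/2$.

Suppose first that the direction extends the LP direction. Then $T(H)H=O$ by Lemma 5.2(iv), so $L(r,t)H=L(0,t)H=e^{t\mathcal J}H$. Differentiating at $t=0$ and using (13), we obtain
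$$L_r^{-1}K=(\sinh r)T(K)H+(\cosh r)K.$$
Taking norms gives (14).

Suppose next that the direction is orthogonally invariant. Lemma 5.2(iii) gives $L(r,t)=e^{t\mathcal J}L_r$. Hence, at $t=0$,
$$L_r^{-1}\mathcal JL_r=(\sinh r)T(K)+(\cosh r)\mathcal J.\tag{15}$$
Every diagonal sign matrix $\Sigma$ commutes with $e^{rH/2}$. By (11) and Lemma 5.2(iii), $L_r$ and its adjoint therefore commute with all the self-adjoint maps $\mathrm{Ad}(\Sigma)$. The line spanned by $K$ is a joint eigenspace of these maps. So $K$ is an eigenvector of $L_r$ and of its adjoint, with a common eigenvalue $\ell\ne0$.

Apply (15) to $K$ and take the inner product with $H$. Then apply it to $H$ and take the inner product with $K$. This yields
$$|\ell\,H\bullet L_r^{-1}H|\ge2(\cosh r-a\sinh r),\qquad|\ell^{-1}H\bullet L_rH|\ge2(\cosh r-a\sinh r).$$
The product of the left sides is at most $4e^{2ar}$, which gives (14).

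(iii) The AHO direction belongs to the MZ family, and it exists for small $\gamma$ by Section A3. Combine Theorem 3.1(i) with (ii).

(iv) We perturb a Cholesky-type system by small oscillations at all dyadic scales, in the spirit of Nash's construction [15].

Every $X\in\mathcal S_{++}$ of order 2 has a unique factor
$$G=h\begin{pmatrix}y^{1/2}&xy^{-1/2}\\0&y^{-1/2}\end{pmatrix},\qquad h,y>0.$$
On these factors we prescribe $L$ as a function of $(x,y)$; the normalization of $L(I)$ is immaterial here. Put $\partial=y\,\partial/\partial x$. Since $G^{-1}y\partial_yG=H/2$ and $G^{-1}\partial G=(K-J)/2$, identity (12) gives
$$T_G(I)=0,\qquad T_G(H)=L^{-1}y\partial_yL,\qquad T_G(K)=\mathcal J+L^{-1}\partial L.$$

The space $\mathcal S$ is now three dimensional. We identify its skew-adjoint maps with vectors in $\mathbb R^3=\mathbb C\oplus\mathbb R\mathcal J$, so that the commutator is the cross product and the operator norm is the length.

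Let $\eta$ be a smooth function that is positive on $(1/8,1/2)$ and zero elsewhere. For integers $k$, put $\omega_k=2^ky$ and $\eta_k=\eta(\omega_k)$. At most two of the $\eta_k$ are nonzero, and they are consecutive. Define
$$u=\sum_k\eta_ke^{i2^kx},\qquad w=\frac12\sum_k\eta_k\eta_{k+1}(3-4\omega_k)\sin(2^kx),\qquad L=\exp(\epsilon u+\epsilon^2w\mathcal J).$$
The functions $u$ and $w$, and each of their iterated derivatives under $\partial$ and $y\partial_y$, are bounded. Uniformly in $(x,y)$, the formula for the derivative of the exponential gives
$$T_G(K)=\mathcal J+\epsilon\,\partial u+\epsilon^2\big(\partial w-\tfrac12\operatorname{Im}(\bar u\,\partial u)\big)\mathcal J+O(\epsilon^3).$$
Furthermore,
$$|\partial u|^2-\operatorname{Im}(\bar u\,\partial u)=-\sum_k\eta_k^2\omega_k(1-\omega_k)+\sum_k\eta_k\eta_{k+1}\omega_k(4\omega_k-3)\cos(2^kx).$$
The last sum equals $-2\partial w$. Therefore
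$$\|T_G(K)\|^2=1-\epsilon^2\sum_k\eta_k^2\omega_k(1-\omega_k)+O(\epsilon^3).$$
This sum is bounded below by a positive constant, since some $\omega_k$ lies in $[1/6,1/3]$.

We also have $T_G(H)=\epsilon y\partial_yu+O(\epsilon^2)$. So the other entries of the Gram matrix of the vectors $T_G(K)$ and $T_G(H)$ are $O(\epsilon^2)$, and its largest eigenvalue is $\|T_G(K)\|^2+O(\epsilon^4)$. Fixing a small $\epsilon>0$, we obtain $\tau<1/\sqrt2$.

Now define $\Phi$ for small $\delta$ by
$$\phi(G,R)=L\big(R-\tfrac12T_G(R)R\big)$$
on the triangular factors. Since $T_G$ and its derivatives under $\partial$ and $y\partial_y$ are bounded, this is a regular Newton system, and the estimates of Lemma 5.2(i) are uniform in $G$. Thus
$$\Delta=-T_G(D+R/2)R+O(\delta^3+\delta^2\|D\|).$$

For small $\delta$, the homogeneous equation $Z+D\circ Q=B(D)$ and $D\bullet Z\ge0$ force $D=Z=O$. So the Newton direction exists for every monotone SDLCP. For this direction, $0\le D\bullet Z=D\bullet(\Delta-R-D\circ Q)$ first gives $\|D\|=O(\delta)$, and then
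$$\|D+R/2\|^2\le\delta^2/4+O(\delta^3).$$
Hence $\|\Delta\|\le\tau\delta^2/2+O(\delta^3)$ uniformly, which proves (iv). ∎

## 6. Proof of Lemma 5.2.

(i) The Taylor expansion of $\phi$ gives
$$\begin{aligned}\partial_R\phi&=L(G)+O(\delta),\\ \partial_R\phi[R]-\phi&=L(G)M_G(R)+O(\delta^3),\\ \partial_G\phi[GD/2]&=L(G)T_G(D)R+O(\delta^2\|D\|).\end{aligned}$$
Substitute these into the definitions of $\Delta_0$ and $B$.

(ii) Fix $G$ and unit matrices $R_0,V\in\mathcal S$ with $V\ne\pm R_0$. Put $U_\pm=(-R_0\pm V)/2$. Then $-U_\pm\bullet R_0=\|U_\pm\|^2>0$.

In the test problem $(G,\gamma R_0,U_\pm)$ we have $D=sU_\pm$. By (1), (6) and (i),
$$Z=-\gamma R_0-sU_\pm+O(\gamma^2+\gamma|s|).$$
For small $\gamma$, the affine equation $U_\pm\bullet Z=0$ thus has a unique solution $s=\gamma+O(\gamma^2)$. The residuals of the two directions are
$$\Delta_\pm=\gamma^2\big(M_G(R_0)-T_G(U_\pm)R_0\big)+O(\gamma^3).$$
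Consequently
$$2\gamma\kappa_\Phi(\gamma)\ge\|\Delta_+-\Delta_-\|=\gamma^2\|T_G(V)R_0\|+O(\gamma^3).$$
Divide by $2\gamma^2$, let $\gamma\to0$, and take the supremum over $G$, $V$ and $R_0$. By continuity, the restriction $V\ne\pm R_0$ does not affect this supremum.

(iii) Applying $P$ replaces $G$ by $PG$ and leaves $R$, $D$ and $Z$ unchanged. So invariance means that $\Delta_0$ and $B$ agree at $(G,R)$ and $(PG,R)$. By (i), $T_{PG}=T_G$. By (12), $L(PG)L(G)^{-1}$ is then constant on the connected set $\{\det G>0\}$, where it equals $L(P)$. Identity (11) extends the conclusion to $\det G<0$.

(iv) For diagonal $D$ and small diagonal $R$, take $Z=-R-DQ$. Then $X,Y,dX,dY$ commute and $E=O$. Hence $\Delta_0+B(D)=O$ for every diagonal $D$, which forces $B(D)=O$. Now let $R$ tend to $O$ along a ray and use (i).

(v) Fix $D$ and a unit matrix $R_0$. Take $G=I$ and $R=\delta R_0$, and determine $Z$ from (6). Then
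$$\Delta=-\delta T_I(D)R_0+O(\delta^2),\qquad E=\Delta+[D,R]/2=O(\delta),\qquad Z=-D+O(\delta).$$
By symmetry, $(Z,D)$ solves (4) at the point $(Q,I)$. With the factor $Q^{1/2}$, this point has the same $R$. The scaled quantities there are
$$\hat D=Q^{-1/2}ZQ^{-1/2}=-D+O(\delta),\qquad\hat E=Q^{-1/2}E^TQ^{1/2}=E^T+O(\delta^2).$$
The second relation gives $\hat\Delta=\Delta+O(\delta^2)$. The first relation and (i) give $\hat\Delta=\delta T_I(D)R_0+O(\delta^2)$. Therefore $T_I(D)R_0=O$. ∎

## 7. Scale Invariant Newton Directions.

Let $f$ be a smooth map from a ball around $O$ in $\mathcal S$ into $\mathcal S$. Assume that $f(O)=O$, that $f'(O)$ is nonsingular, and that $f(URU^T)=Uf(R)U^T$ for orthogonal $U$. For a real number $\nu$, consider the two maps
$$(\det X)^\nu X^{1/2}f(R)X^{1/2},\qquad(\det X)^\nu X^{-1/2}f(R)X^{-1/2},\tag{16}$$
where $R=X^{1/2}YX^{1/2}-I$. Examples are $X-Y^{-1}$ and $Y-X^{-1}$.

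**Theorem 7.1.**

*(i) For small $\delta$, the maps (16) are regular Newton systems with scale invariant directions.*

*(ii) Conversely, let a regular Newton system have a scale invariant direction. After composition with a constant nonsingular linear map, it coincides near $\mathcal C$ with one of the maps (16).*

*(iii) A scale invariant direction of a regular Newton system is not primal-dual symmetric and does not extend the LP direction.*

*Proof:* Let $L_0(G)$ denote either $R\mapsto GRG^T$ or $R\mapsto G^{-T}RG^{-1}$. The maps (16) are exactly those with
$$\phi(G,R)=|\det G|^{2\nu}L_0(G)f(R).$$
Replacing $G$ by $PG$ multiplies $\phi$ by a constant nonsingular linear map, which does not change (4). This proves (i).

(ii) By Lemma 5.2(iii), $L$ is a smooth representation of $GL_n(\mathbb R)$ on $\mathcal S$. It equals $\mathrm{Ad}$ on the orthogonal group.

We first show that $\psi(R)\equiv\phi(G,R)-L(G)\phi(I,R)$ vanishes for small $R$, locally uniformly in $G$. By scale invariance, the vector field
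$$R'=\Delta_0-R=-R+O(\delta^2)$$
is the same for $G$ and for $I$. Its solutions that start near $O$ satisfy $\|R(t)\|=O(e^{-t})$. By the definition of $\Delta_0$, both $\phi(G,R(t))$ and $\phi(I,R(t))$ equal $e^{-t}$ times their initial values. Since $\psi(R)=O(\delta^2)$,
$$\psi(R(0))=e^t\psi(R(t))=O(e^{-t}).$$
Letting $t\to\infty$ gives $\psi(R(0))=O$.

Next we identify $L$, using the classification of the irreducible representations of $\mathfrak{sl}_n(\mathbb C)$ by highest weights [3, Lecture 15]. The complexified differential of $L$ sends $iJ$ to $2i\mathcal J$. The eigenvalues of $2i\mathcal J$ belong to $\{0,\pm1,\pm2\}$, and 2 is a simple eigenvalue. Since $iJ$ is conjugate to $\mathrm{diag}(1,0,\dots,0,-1)$, the latter also acts with largest eigenvalue 2, of multiplicity one.

The irreducible constituent containing this eigenvalue has a highest weight $(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n$ and $a_1-a_n=2$. Permuting $a_2,\dots,a_{n-1}$ produces weights with the same eigenvalue, so these entries are equal. Modulo $(1,\dots,1)$, the highest weight is therefore
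$$(2,0,\dots,0),\qquad(0,\dots,0,-2)\qquad\text{or}\qquad(1,0,\dots,0,-1).$$
For $n=2$ these coincide. For $n\ge3$ the third is excluded, since it gives the adjoint representation, of dimension $n^2-1>N$. The first two give the two choices of $L_0$, which already have dimension $N$.

Real representations that are equivalent over $\mathbb C$ are equivalent over $\mathbb R$. So there is a real nonsingular $C$ with $CL(G)C^{-1}=L_0(G)$ on $SL_n(\mathbb R)$. This subgroup is normal and acts absolutely irreducibly. By Schur's lemma,
$$CL(G)C^{-1}=\zeta(\det G)L_0(G)\quad\text{on }GL_n(\mathbb R)$$
for a continuous real multiplicative function $\zeta$.

At $G=\mathrm{diag}(-1,1,\dots,1)$, both $L(G)$ and $L_0(G)$ have trace $N-2(n-1)>0$. Hence $\zeta(-1)=1$, and $\zeta(d)=|d|^{2\nu}$ for some $\nu$. With $f=C\phi(I,\cdot)$, we obtain $C\phi(G,R)=|\det G|^{2\nu}L_0(G)f(R)$. The equivariance of $f$ follows from (5).

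(iii) The map $C$ commutes with every $\mathrm{Ad}(U)$, so $C(I)=bI$ with $b\ne0$. Hence $C(L(e^{rH/2})I)=be^{\pm rH}$. Differentiating at $r=0$ shows that $T_I(H)I\ne O$. By Lemma 5.2(iv) and (v), either of the two properties would give $T_I(H)I=O$. ∎

## 8. Concluding Remarks.

The centrality inequality was introduced to accommodate both the known directions and inexact computation. Theorem 4.1 shows that a tolerance of order $\gamma$ is also unavoidable if the admissible family is to contain any Newton direction. The constant $1/(2\sqrt2)$ in Theorem 5.1 is the same as in the standard LP bound on the second-order term of a corrector step [8]. In this sense the unavoidable residual is as large as the term that linearization discards.

These results concern data-independent square systems in symmetric variables, and they are not lower bounds on iteration counts. We have not determined the infimum of $c(\Phi)$ over all regular Newton systems. It lies between $1/(2\sqrt{10})$ and $1/(2\sqrt2)$, and for $n=2$ it is strictly smaller than the upper value.

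## Appendix.

We prove Theorem 3.1. The comparisons between symmetric and skew parts used below go back to [10, 11, 12]. The improvement comes from estimating $\Delta$ directly and separating the diagonal of $D$.

For the upper bounds, choose $G$ so that $Q=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Then $\lambda_i\ge1-\gamma$ and $|\lambda_i-\lambda_j|\le\sqrt2\gamma$. The matrix $R_\beta=Q-\beta I$ is diagonal, and its norm is at most $\sigma\equiv\gamma+(1-\beta)\sqrt n$. With $\rho=\|\Delta\|$, part (i) of the theorem asserts that $\rho\le\kappa\sigma$.

Let $d$ and $t$ be the norms of the diagonal and the off-diagonal parts of $D$, so that $dt\le\|D\|^2/2$. From $D\bullet Z\ge0$ and (1),
$$(1-\gamma)\|D\|^2\le\rho\|D\|+\sigma d.$$
It follows that
$$\|D\|\le\frac{\sigma+\rho}{1-\gamma},\qquad t\le\frac{\sigma/2+\rho}{1-\gamma}.\tag{17}$$
In the same way,
$$(1-\gamma)\|D\|^2\le\sigma d\quad\text{implies}\quad t\le\frac{\sigma}{2(1-\gamma)}.\tag{18}$$

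### A1. The KSH Family.

The centrality equation is
$$X(dY+\widetilde{dY})+(dX+\widetilde{dX})Y=\beta I-XY,$$
where $\widetilde{dX}$ and $\widetilde{dY}$ are skew and $\widetilde{dX}\bullet\widetilde{dY}\ge0$. After scaling it reads
$$Z+\tilde A+(D+A)Q+R_\beta=O,\qquad A,\tilde A\text{ skew},\qquad A\bullet\tilde A\ge0.$$
Taking the inner product with $D+A$ gives $(1-\gamma)\|D+A\|^2\le\sigma d$. So (18) applies.

The skew part of the equation is
$$2\tilde A_{ij}+(\lambda_i+\lambda_j)A_{ij}=(\lambda_i-\lambda_j)D_{ij}.$$
Multiplying by $A_{ij}$ and summing gives $\|A\|\le\gamma t/(\sqrt2(1-\gamma))$. The symmetric part is $\Delta_{ij}=(\lambda_i-\lambda_j)A_{ij}/2$. Hence
$$\rho\le\frac{\gamma\|A\|}{\sqrt2}\le\frac{\gamma^2\sigma}{4(1-\gamma)^2}.$$

For the lower bound, take $\beta=1$ and $\tilde A=O$ in the test problem $(I,\gamma H/\sqrt2,K-H)$. Then $\Delta=(s\gamma^2/2)K$, and (3) gives $s=\gamma/(2\sqrt2)+O(\gamma^2)$. Thus $\rho=\gamma^3/4+O(\gamma^4)$.

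### A2. The Tseng Family.

For a parameter $q\in[0,1]$, the scaled centrality equation is
$$Z_{ij}+h_{ij}D_{ij}+(R_\beta)_{ij}=0,\qquad h_{ij}=\big(\lambda_i^q\lambda_j^{1-q}+\lambda_i^{1-q}\lambda_j^q\big)/2.$$
The NT direction is the case $q=1/2$. Since $h_{ij}\ge1-\gamma$ and $D\bullet Z\ge0$, implication (18) applies.

The number $h_{ij}$ lies between the geometric and the arithmetic means of $\lambda_i$ and $\lambda_j$. Therefore
$$|\Delta_{ij}|=\Big(\frac{\lambda_i+\lambda_j}2-h_{ij}\Big)|D_{ij}|\le\frac{(\sqrt{\lambda_i}-\sqrt{\lambda_j})^2}{2}|D_{ij}|\le\frac{\gamma^2|D_{ij}|}{4(1-\gamma)},$$
and $\Delta_{ii}=0$. Hence $\rho\le\gamma^2\sigma/(8(1-\gamma)^2)$.

For $\beta=1$ and $q=1/2$, the test problem of Section A1 gives $\Delta=s(1-\sqrt{1-\gamma^2/2})K$, again with $s=\gamma/(2\sqrt2)+O(\gamma^2)$. Thus $\rho=\gamma^3/8+O(\gamma^4)$.

### A3. The MZ Family.

The centrality equation requires $P^{-1}(XdY+dXY+XY-\beta I)P$ to be skew for some nonsingular $P$. Hence $\operatorname{tr}E^2\le0$. Equivalently, the norm of the symmetric part of $E$ is at most that of its skew part $[D,Q]/2$. By (17),
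$$\rho\le\frac{\gamma t}{\sqrt2}\le\frac{\gamma(\sigma/2+\rho)}{\sqrt2(1-\gamma)}.$$
Solving for $\rho$ gives the value of $\kappa$ in Table 1.

The same argument with $\sigma=0$ shows that the homogeneous equation has no nonzero solution with $D\bullet Z\ge0$. So, in the stated range of $\gamma$, the direction exists and is unique for every $P$.

The lower bound follows from Theorem 5.1(ii) applied to the AHO system. The proof of that assertion does not use Theorem 3.1.

### A4. The MT Family.

For nonsingular $P$, put $\hat X=PXP^T$ and use the factor $G=P^{-1}\hat X^{1/2}$. Let $V\in\mathcal S$ solve $\hat X^{1/2}V+V\hat X^{1/2}=P\,dX\,P^T$, and put $W=V\hat X^{-1/2}$. Then $W+W^T=D$, and the centrality equation is
$$WQ+QW^T+Z+R_\beta=O.$$
Write $W=D/2+A$ with $A$ skew. The equation becomes $\Delta=-[A,Q]$.

Since $W$ is similar to a symmetric matrix, $\operatorname{tr}W^2\ge0$, that is, $\|A\|\le\|D\|/2$. Diagonalizing $Q$ by an orthogonal matrix and using (17), we obtain
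$$\rho\le\sqrt2\gamma\|A\|\le\frac{\gamma(\sigma+\rho)}{\sqrt2(1-\gamma)}.$$
Solving for $\rho$ gives the value of $\kappa$ in Table 1.

For the lower bound, take $\beta=1$ and $P=I$ in the test problem $(e^{rH/2},\gamma K/\sqrt2,K)$. Then $A=-(s/2)\tanh(r/2)J$, and (3) gives $s=-\gamma/\sqrt2$. Hence $\rho=\gamma^2\tanh(r/2)/\sqrt2$. Letting $r\to\infty$ yields $\kappa(\gamma)\ge\gamma/\sqrt2$. ∎
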